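# A Short Proof of Asymptotic Normality for the Location-Invariant Extremal Quantile Treatment Effect Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Extremal quantile treatment effects (QTEs) compare two potential outcome distributions at levels the sample does not reach. Yu et al. recently introduced a location-invariant estimator of these effects, and their main theorem asserts that it is asymptotically normal. We give a short proof of that theorem. An elementary inequality reduces their index estimator to a Hill statistic, and an exact identity reduces their extrapolation to a single power. One application of Lyapunov's theorem then gives the limit. No limit theorem for weighted intermediate quantiles is imported. The same calculation shows that one hypothesis of the theorem, the negligibility of a remainder, can never be met. We therefore prove the limit law in a form that retains the remainder, and use the impossibility only in a boundary case where that form can fail. In a randomized example, the actual asymptotic variance is half the stated one.

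## 1 Introduction

A treatment can change the largest values of an outcome while barely moving its mean. Quantile treatment effects detect such changes. Let $D\in\{0,1\}$ be a treatment, let $Y(0),Y(1)$ be the potential outcomes, and let $q_0,q_1$ be their quantile functions. We observe $Y=Y(D)$, the treatment, and covariates $X$. The target is
$$\Delta(1-\tau_n)=q_1(1-\tau_n)-q_0(1-\tau_n),\qquad n\tau_n=O(1).$$

Under unconfoundedness [10], Firpo [5] estimated QTEs at fixed levels by inverse propensity score weighting. Zhang [13] let the level move into the tail. Deuber et al. [3] went beyond the sample by combining a weighted Hill estimator with the extrapolation of Weissman [11]. Their estimator depends on the origin of the outcome scale. Yu et al. [12] removed this dependence by weighting the index estimator of Fraga Alves [6] and extrapolating quantile differences.

The main result of [12], its Theorem 4, is a normal limit for the resulting QTE estimator. Its proof passes through three auxiliary lemmas, a five-term consistency argument, a three-term second-order expansion, marginal and joint central limit theorems, and a three-term analysis of the extrapolation. It also imports the limit theory of weighted intermediate quantiles from [3, 13]. We know of no other proof.

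Two observations shorten the argument. First, under the rate conditions of the theorem, the shift that produces location invariance is smaller than the sampling error. It can be discarded at the outset, in both the index estimator and the extrapolation, so no bias term has to be evaluated. Second, we need very little information about the estimated propensity score. Its first-order effect is a sum of terms $\psi_n(X_i)(D_i-\pi(X_i))$, and a second-moment bound on $\psi_n$ suffices. The intermediate quantiles can then be handled by Chebyshev's inequality and monotonicity.

The tools have precedents. The propensity score calculation is a shortened form of the sieve linearization of Hirano et al. [8]. The monotonicity argument is due to Ghosh [7], and Hsing [9] treated the random threshold of the Hill estimator in a similar way. Our expansion of the index estimator is the counterpart of [3, Theorem 1], and the two arms are combined as in [3, 12]. In related work, Carl et al. [1] obtain a Gaussian approximation of the whole weighted tail quantile process. They require the propensity score error to be uniformly smaller than the tail sampling error, which we do not assume. Miao et al. [14] study weighted moment estimators.

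We contribute the short proof and a correction that comes with it. The theorem in [12] assumes that a remainder $A_{n,j}$ is negligible, and Theorem 1 below shows that it never is. Formally, this already proves the theorem. To obtain a result with content, we prove the normal limit directly with $A_{n,j}$ kept in the formula (Theorem 2). We also give the variance obtained when $A_{n,j}$ is accounted for (Corollary 1).

Section 2 lists the assumptions and the quoted results. Sections 3 and 4 treat the index estimator and the QTE estimator, and Section 5 concludes. Appendix A contains the proofs. Appendix B gives an example that is not needed for them.

## 2 Preliminaries

Throughout, $\alpha_n$ and $\beta_n$ are intermediate levels, $k=n\alpha_n$ and $k_0=n\beta_n$. The letter $C$ denotes constants independent of $n$.

### 2.1 Extreme Value Theory

For a distribution function $F$, put $U(t)=F^{\leftarrow}(1-1/t)$.

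**Definition 1.** The function $U$ is *second-order regularly varying*, with parameters $\gamma>0$, $\rho\le0$ and an auxiliary function $A(t)\to0$ of constant sign, if
$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho},\qquad x>0.$$
The last fraction means $\log x$ when $\rho=0$.

We quote two standard consequences. Write $R(t)=\log U(t)-\gamma\log t$. The uniform inequality of Drees [4] (see [2, Theorem B.2.18]) gives, for all large $t$,
$$|R(tx)-R(t)|\le C|A(t)|\,x^{1/4},\qquad x\ge1.\tag{1}$$
Also, $|A|$ is regularly varying with index $\rho$. By Potter's bounds [2, Proposition B.1.9], for all large $t$,
$$|A(tx)|\le C|A(t)|\quad\text{for }1\le x\le2,\text{ and for all }x\ge1\text{ if }\rho<0.\tag{2}$$

### 2.2 Quantile Treatment Effect

Let $(X_i,D_i,Y_i(0),Y_i(1))$, $i\le n$, be independent copies of $(X,D,Y(0),Y(1))$. Put $\pi(x)=\mathbb P(D=1\mid X=x)$.

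**Assumption 1.** We have $(Y(0),Y(1))\perp D\mid X$. The support of $X$ is a compact subset of $\mathbb R^r$, and on it $c<\pi<1-c$ for some $c>0$.

The propensity score is estimated by the series logit method of [8]. Let $H(x)$ be the vector of the first $h_n$ polynomial basis functions, orthonormal under the law of $X$. Put $\zeta_n=\sup_x\|H(x)\|\ge1$, the supremum being over the support, and $L(u)=1/(1+e^{-u})$. Then $\widehat\pi=L(H^\top\widehat b)$, where $\widehat b$ maximizes the logistic likelihood.

**Assumption 2.** The density of $X$ is bounded away from zero on its support, $\pi$ has $s\ge4r$ continuous derivatives, and
$$\zeta_n^2h_n/\sqrt n\to0,\qquad n\beta_n\,\zeta_n^6\,h_n^{-s/r}\to0.$$

This is part of Assumption 2 of [12]. That assumption is written, following [13], for a generic sequence of levels, and is applied in [12] at both $\alpha_n$ and $\beta_n$. We use it only at $\beta_n$.

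Let $b^*$ maximize the expected logistic log-likelihood, and put $\pi^*=L(H^\top b^*)$. Lemmas 1 and 2 of [8] state that, under the above conditions on $X$ and $\pi$,
$$\|\pi^*-\pi\|_\infty=O\big(\zeta_nh_n^{-s/(2r)}\big),\qquad\|\widehat b-b^*\|=O_p\big(\sqrt{h_n/n}\big),\tag{3}$$
provided $h_n\to\infty$ and $\zeta_n^4/n\to0$. Both provisos follow from Assumption 2. Apart from textbook probability, (1)–(3) are the only results we use without proof.

The true weights are
$$w_1=\frac{D}{\pi(X)},\qquad w_0=\frac{1-D}{1-\pi(X)},$$
and $\widehat w_j$ is defined in the same way with $\widehat\pi$. An extra subscript $i$ refers to the $i$th observation. Firpo's estimator $\widehat q_j(1-p)$ is any minimizer of
$$y\mapsto\sum_{i=1}^n\widehat w_{j,i}\,(Y_i-y)\big(\mathbf 1_{\{Y_i>y\}}-p\big).\tag{4}$$

**Assumption 3.** For $j=0,1$, the distribution function $F_j$ of $Y(j)$ is continuous, and its tail quantile function $U_j$ satisfies Definition 1 with $\gamma_j$, $\rho_j$ and $A_j$.

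**Assumption 4.** We have $\alpha_n\to0$, $\beta_n/\alpha_n\to0$, $k_0\to\infty$, and, for $j=0,1$,
$$\sqrt k\,A_j(n/k)=O(1),\qquad(k_0/k)^{\gamma_j}=o(k_0^{-1/2}).$$

## 3 Causal Extreme Value Index Estimator

### 3.1 Definition of the Causal Fraga Estimator

Yu et al. estimate $\gamma_j$ by
$$\widehat\gamma_j=\frac1{k_0}\sum_{i:\,Y_i>\widehat q_j(1-\beta_n)}\widehat w_{j,i}\,\log\frac{Y_i-\widehat q_j(1-\alpha_n)}{\widehat q_j(1-\beta_n)-\widehat q_j(1-\alpha_n)}.$$
Let $\widetilde\gamma_j$ be the same expression with the true weights and true quantiles. It is the first term of the five-term decomposition in [12]. The remainder defined there is the sum of the other four terms, that is,
$$A_{n,j}=\widehat\gamma_j-\widetilde\gamma_j.$$

Our expansions involve the variables
$$Z_j=\frac1{1-F_j(Y(j))},\qquad I_j=\mathbf 1_{\{\beta_nZ_j>1\}},\qquad T_j=I_j\log(\beta_nZ_j).$$

### 3.2 Asymptotic Properties of the Causal Fraga Estimator

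The first lemma is the only place where the form of $\widehat\pi$ matters.

**Lemma 1.** *Under Assumptions 1, 2 and 4, $\widehat w_{j,i}=w_{j,i}(1+o_p(1))$ uniformly in $i$. Let $g=g_n(Y(j))$ satisfy $\mathbb E|g|+\mathbb Eg^2=O(\beta_n)$. Then there are nonrandom functions $\psi_n$ with $\mathbb E\psi_n(X)^2\le C\,\mathbb E[\mathbb E(g\mid X)^2]$ such that*
$$\sum_i\widehat w_{j,i}g_i=\sum_iw_{j,i}g_i+\sum_i\psi_n(X_i)\big(D_i-\pi(X_i)\big)+o_p(\sqrt{k_0}).$$

Applied to indicators, it locates the two thresholds.

**Lemma 2.** *Under Assumptions 1–4, $\widehat q_j(1-\alpha_n)/q_j(1-\beta_n)=o_p(k_0^{-1/2})$ and*
$$\log\frac{\widehat q_j(1-\beta_n)}{q_j(1-\beta_n)}=\frac{\gamma_j}{k_0}\sum_i\widehat w_{j,i}(I_{j,i}-\beta_n)+o_p(k_0^{-1/2})=O_p(k_0^{-1/2}).$$

Both versions of the index estimator now reduce to weighted sums.

**Lemma 3.** *Under Assumptions 1–4,*
$$\widetilde\gamma_j=\frac{\gamma_j}{k_0}\sum_iw_{j,i}T_{j,i}+o_p(k_0^{-1/2}),\qquad\widehat\gamma_j=\frac{\gamma_j}{k_0}\sum_i\widehat w_{j,i}(T_{j,i}-I_{j,i}+\beta_n)+o_p(k_0^{-1/2}).$$
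*Both quantities equal $\gamma_j+O_p(k_0^{-1/2})$.*

The term $I_{j,i}-\beta_n$ comes from estimating the threshold. It determines the size of the remainder.

**Theorem 1.** *Under Assumptions 1–4, $\sqrt{k_0}\,A_{n,j}$ is bounded in probability but does not tend to zero in probability.*

## 4 Extremal Quantile Treatment Effect Estimator

### 4.1 Definition of the Extremal QTE Estimator

The difference extrapolation of [12] estimates $q_j(1-\tau_n)$ by
$$\widehat Q_j=\widehat q_j(1-\alpha_n)+\big[\widehat q_j(1-\beta_n)-\widehat q_j(1-\alpha_n)\big]\frac{(\alpha_n/\tau_n)^{\widehat\gamma_j}-1}{(\alpha_n/\beta_n)^{\widehat\gamma_j}-1}.$$
Write $\Delta=\Delta(1-\tau_n)$ and $\ell_n=\log(\beta_n/\tau_n)$. The QTE estimator and its normalizing factor are
$$\widehat\Delta=\widehat Q_1-\widehat Q_0,\qquad\widehat\phi_n=\frac{\sqrt{k_0}}{\ell_n\max\{\widehat Q_0,\widehat Q_1\}}.$$

### 4.2 Asymptotic Properties of the Extremal QTE Estimator

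**Assumption 5.** We have $n\tau_n=O(1)$ and $\ell_n=o(\sqrt{k_0})$. Moreover,
$$\frac{q_1(1-\tau_n)}{q_0(1-\tau_n)}\to\kappa\in[0,\infty],\qquad\frac{\mathbb E(w_jT_j-\beta_n)^2}{\beta_n}\to a_j^2>0\quad(j=0,1).$$

Assumptions 1–5 all follow from the hypotheses of [12, Theorem 4], without using its condition on $A_{n,j}$. They imply $\ell_n\to\infty$.

The deterministic error of extrapolation is
$$B_{n,j}=\log\frac{q_j(1-\tau_n)}{q_j(1-\beta_n)}-\gamma_j\ell_n.$$
We call arm $j$ *regular* if at least one of the following holds: $\rho_j<0$; $|A_j|$ is eventually monotone; $k$ is eventually nondecreasing in $n$. In particular, both arms are regular for any nondecreasing threshold sequence, whatever the values of $\rho_j\le0$.

**Lemma 4.** *Under Assumptions 1–5,*
$$\log\frac{\widehat Q_j}{q_j(1-\tau_n)}=\ell_n(\widehat\gamma_j-\gamma_j)-B_{n,j}+O_p(k_0^{-1/2}).$$
*If arm $j$ is regular, then $B_{n,j}=o(\ell_nk_0^{-1/2})$.*

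Put $\omega_1=\min\{1,\kappa\}$, $\omega_0=\min\{1,1/\kappa\}$ and
$$\sigma^2=\omega_1^2\gamma_1^2a_1^2+\omega_0^2\gamma_0^2a_0^2.$$
Part (ii) of the next result is the main theorem of Yu et al.

**Theorem 2.** *Let Assumptions 1–5 hold.*

*(i) If both arms are regular, then*
$$\widehat\phi_n(\widehat\Delta-\Delta)-\sqrt{k_0}\,(\omega_1A_{n,1}-\omega_0A_{n,0})\xrightarrow{d}\mathcal N(0,\sigma^2).$$

*(ii) If $A_{n,j}=o_p(k_0^{-1/2})$ for $j=0,1$, then $\widehat\phi_n(\widehat\Delta-\Delta)\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

**Remark 1.** For regular arms, (ii) is immediate from (i). In the remaining case, some $\rho_j$ is zero and both $|A_j|$ and $k$ oscillate. There we obtain (ii) from Theorem 1, which excludes its hypothesis. The direct argument cannot cover this case, because the bias may exceed the sampling error (Appendix B).

By Theorem 1, part (ii) does not justify using $\sigma^2$ for inference. The following statement has no condition on $A_{n,j}$. Its moment condition is implied by Assumption 6 of [3] at level $\beta_n$.

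**Corollary 1.** *Let Assumptions 1–5 hold with both arms regular, and suppose $\mathbb E[\mathbb E(T_j-I_j\mid X)^2]=o(\beta_n)$ for $j=0,1$. Then*
$$\frac{\widehat\phi_n(\widehat\Delta-\Delta)}{\sigma_{*,n}}\xrightarrow{d}\mathcal N(0,1),\qquad\sigma_{*,n}^2=\sum_{j=0}^1\omega_j^2\gamma_j^2\,\frac{\mathbb E[w_j^2(T_j-I_j)^2]}{\beta_n}.$$
*If $\pi$ is constant, then $\sigma_{*,n}^2=\sigma^2/2$.*

These hypotheses can be met. Take $X$ uniform on $[0,1]$, $\pi\equiv1/2$, unit Fréchet outcomes independent of $(X,D)$, $k=n^{1/2}$, $k_0=n^{1/4}$, $\tau_n=1/n$ and $h_n=\lceil n^{1/11}\rceil$.

## 5 Conclusion

At the scale of the limit theorem, the estimator of Yu et al. is a weighted Hill–Weissman estimator at the level $\beta_n$. Making this reduction first gives a short proof of their theorem. It also shows that the estimated threshold contributes at first order, so the variance $\sigma^2$ belongs to an estimator whose index is computed with known thresholds and weights. We have not addressed variance estimation when the moment condition of Corollary 1 fails.

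## Appendix A Proofs

### A.1 Notation and Tail Approximation

Exchanging $D$ with $1-D$ swaps the arms and changes the sign of the logit coefficients. In Sections A.1–A.6 we therefore take $j=1$. We drop the index $j$, and usually $n$, and write
$$\varepsilon=k_0^{-1/2},\qquad V=Y(1),\qquad u_p=U(1/p),\qquad\widehat u_p=\widehat q_1(1-p).$$
Inequalities between estimated quantities are meant to hold with probability tending to one.

The weights vanish unless $D_i=1$, so $Y_i$ may be replaced by $V_i$ in every weighted sum. Assumption 1 gives $0\le w\le1/c$ and $\mathbb E(w\mid X,V)=1$. Since $F$ is continuous, $\mathbb P(Z>z)=1/z$ for $z>1$, and almost surely $V=U(Z)$ and $\{V>U(z)\}=\{Z>z\}$. Given $I=1$, the variable $T$ is standard exponential. Hence
$$\mathbb EI=\beta,\qquad\mathbb ET^m=m!\,\beta\quad(m\ge1),\qquad\mathbb E[Ie^{T/4}]=\tfrac43\beta.\tag{A.1}$$

Apply (1) at $t=1/\alpha$, once with $x=y\alpha/\beta$ and once with $x=\alpha/\beta$. Since $k^{-1/2}(k/k_0)^{1/4}=o(\varepsilon)$, we obtain
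$$\Big|\log\frac{U(y/\beta)}{u_\beta}-\gamma\log y\Big|\le o(\varepsilon)\,(1+y^{1/4})\quad\text{uniformly in }y\ge\beta/\alpha.\tag{A.2}$$

### A.2 Proof of Lemma 1

Put $H_i=H(X_i)$, $d=\widehat b-b^*$ and $\eta=\zeta\sqrt{h/n}$. Assumption 2 and (3) give
$$\eta^2=o(n^{-1/2}),\qquad\|\pi^*-\pi\|_\infty=o(\varepsilon),\qquad\max_i|H_i^\top d|\le\zeta\|d\|=O_p(\eta).$$
In particular, $H^\top b^*$ is uniformly bounded.

**Step 1: Expansion of the weights.** Since $1/L(u)=1+e^{-u}$,
$$\widehat w_i-w_i=-D_i\big(e^{-H_i^\top b^*}H_i^\top d+o_p(\varepsilon)\big)$$
uniformly in $i$. This proves the first claim.

Let $v=\mathbb E[De^{-H^\top b^*}gH]$. By unconfoundedness, $v=\mathbb E[\pi(X)e^{-H^\top b^*}\mathbb E(g\mid X)H]$. Bessel's inequality then gives
$$\|v\|^2\le C\,\mathbb E[\mathbb E(g\mid X)^2]=O(\beta).$$
By Markov's and Chebyshev's inequalities, $\sum_i|g_i|=O_p(k_0)$ and
$$\Big\|\sum_iD_ie^{-H_i^\top b^*}g_iH_i-nv\Big\|=O_p(\zeta\sqrt{k_0}).$$
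As $\zeta\|d\|=o_p(1)$, it follows that
$$\sum_i(\widehat w_i-w_i)g_i=-n\,v^\top d+o_p(\sqrt{k_0}).\tag{A.3}$$

**Step 2: The likelihood equation.** The equation $\sum_iH_i(D_i-\widehat\pi(X_i))=0$ and the mean value theorem give
$$\widehat Jd=\frac1n\sum_iH_i\big(D_i-\pi^*(X_i)\big),\qquad\widehat J=\frac1n\sum_iL'(t_i)H_iH_i^\top,$$
with $t_i$ between $H_i^\top b^*$ and $H_i^\top\widehat b$. The eigenvalues of $J=\mathbb E[L'(H^\top b^*)HH^\top]$ are bounded away from zero.

For any nonrandom function $f$ with $|f|\le1$, the mean squared Frobenius distance of $n^{-1}\sum_if(X_i)H_iH_i^\top$ from its expectation is at most $\mathbb E\|H\|^4/n\le\eta^2$. Use this with $f=1$ and with $f=L'(H^\top b^*)$. Since $L'$ is Lipschitz, we get $\|\widehat J-J\|=O_p(\eta)$ in operator norm. Thus $\|(\widehat J-J)d\|=O_p(\eta^2)=o_p(n^{-1/2})$.

Set $\psi_n=-v^\top J^{-1}H$. Then $\mathbb E\psi_n(X)^2=\|J^{-1}v\|^2\le C\|v\|^2$, and
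$$-n\,v^\top d=\sum_i\psi_n(X_i)\big(D_i-\pi^*(X_i)\big)+o_p(\sqrt{k_0}).$$
The first-order condition for $b^*$ is $\mathbb E[H(\pi-\pi^*)]=0$. Replacing $\pi^*$ by $\pi$ therefore changes the last sum by a centred variable of variance $o(k_0)$. Together with (A.3), this proves the lemma. ∎

We record two consequences of the lemma and Chebyshev's inequality. For levels $p=p_n\in(0,1)$ with $np\to\infty$, the first claim gives
$$\sum_i\widehat w_i\mathbf 1_{\{V_i>u_p\}}=np\,(1+o_p(1)),\qquad\sum_i\widehat w_i=n\,(1+o_p(1)).\tag{A.4}$$
For $g$ as in the lemma, the second gives
$$\sum_i\widehat w_ig_i=n\,\mathbb Eg+O_p\big(\sqrt{n\,\mathbb Eg^2}\big)+o_p(\sqrt{k_0}).\tag{A.5}$$

### A.3 Proof of Lemma 2

Let $S_p(y)=\sum_i\widehat w_i(\mathbf 1_{\{V_i>y\}}-p)$. The convex function (4) has right derivative $-S_p$. Hence, for every minimizer,
$$S_p(y)>0>S_p(y')\quad\Longrightarrow\quad y\le\widehat u_p\le y'.\tag{A.6}$$

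**Step 1: The level $\alpha$.** By (A.4), $S_\alpha(u_{2\alpha})>0>S_\alpha(u_{\alpha/2})$. So both $\widehat u_\alpha$ and $u_\alpha$ lie in $[u_{2\alpha},u_{\alpha/2}]\subset(0,\infty)$. Taking $y=2\beta/\alpha$ in (A.2) gives
$$u_{\alpha/2}/u_\beta\sim(2k_0/k)^\gamma=o(\varepsilon).\tag{A.7}$$
This proves the first claim.

**Step 2: The level $\beta$.** Put $y_x=U(e^{\varepsilon x}/\beta)$ and
$$N=\varepsilon S_\beta(u_\beta)=\varepsilon\sum_i\widehat w_i(I_i-\beta).$$
By (A.5), $N=O_p(1)$. For fixed real $x$, the variable $g=\mathbf 1_{\{V>y_x\}}-I$ has $\mathbb Eg=\beta(e^{-\varepsilon x}-1)$ and $\mathbb E|g|=\mathbb Eg^2=o(\beta)$. Thus (A.5) gives
$$\varepsilon S_\beta(y_x)-N\xrightarrow{p}-x.$$
The left side is monotone in $x$ and the limit is continuous, so the convergence is uniform on compact sets. We may therefore evaluate it at $x=N\pm\delta$, for any fixed $\delta>0$. Then (A.6) yields $y_{N-\delta}\le\widehat u_\beta\le y_{N+\delta}$.

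By (A.2), $\log(y_x/u_\beta)=\gamma\varepsilon x+o(\varepsilon)$ uniformly on compact sets. Since $\delta$ is arbitrary, $\log(\widehat u_\beta/u_\beta)=\gamma\varepsilon N+o_p(\varepsilon)$. ∎

### A.4 Proof of Lemma 3

Write $\log^+x=\log\max\{x,1\}$. For $0\le a<u\le y$,
$$0\le\log\frac{y-a}{u-a}-\log\frac yu\le-\log\Big(1-\frac au\Big).\tag{A.8}$$
Also, (A.2) at $y=e^{T_i}$ and (A.1) give
$$\frac1{k_0}\sum_i\Big|\log^+\frac{V_i}{u_\beta}-\gamma T_i\Big|\le\frac{o(\varepsilon)}{k_0}\sum_iI_i(1+e^{T_i/4})=o_p(\varepsilon).\tag{A.9}$$

By (A.7) and (A.8), deleting the shift $u_\alpha$ from $\widetilde\gamma$ costs at most $o(\varepsilon)\,k_0^{-1}\sum_iw_iI_i=o_p(\varepsilon)$. The expansion of $\widetilde\gamma$ now follows from (A.9).

For $\widehat\gamma$, put $K(y)=k_0^{-1}\sum_i\widehat w_i\mathbf 1_{\{V_i>y\}}$. By (A.4), $K(u_{x\beta})\xrightarrow{p}x$ for every fixed $x>0$. Moreover, $K$ is monotone, $u_{x\beta}/u_\beta\to x^{-\gamma}$, and $\widehat u_\beta/u_\beta\xrightarrow{p}1$. Hence $K=1+o_p(1)$ uniformly on the closed interval between $u_\beta$ and $\widehat u_\beta$.

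By (A.8) and Lemma 2, deleting the shift $\widehat u_\alpha$ costs at most $K(\widehat u_\beta)\,o_p(\varepsilon)$. For every $u>0$ we have $k_0^{-1}\sum_i\widehat w_i\log^+(V_i/u)=\int_u^\infty K(y)\,dy/y$. Therefore
$$\widehat\gamma=\int_{\widehat u_\beta}^\infty K(y)\frac{dy}y+o_p(\varepsilon)=\frac1{k_0}\sum_i\widehat w_i\log^+\frac{V_i}{u_\beta}-(1+o_p(1))\log\frac{\widehat u_\beta}{u_\beta}+o_p(\varepsilon).$$
Since $\max_i\widehat w_i=O_p(1)$, inserting (A.9) and Lemma 2 gives the expansion of $\widehat\gamma$. The last claim follows from (A.1), Chebyshev's inequality and (A.5). ∎

### A.5 Proof of Theorem 1

Subtract the two expansions of Lemma 3, and apply Lemma 1 with $g=T-I+\beta$. This gives $\sqrt{k_0}\,A_{n,1}=\gamma\,\Xi+o_p(1)$, where
$$\Xi=\varepsilon\sum_i\Big[\psi_n(X_i)\big(D_i-\pi(X_i)\big)-w_i(I_i-\beta)\Big].$$
The summands are independent and centred, with variance $O(\beta)$. So $\mathbb E\Xi^2=O(1)$, which proves boundedness in probability.

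If $\Xi\xrightarrow{p}0$, this second-moment bound would force $\mathbb E|\Xi|\to0$. But conditioning on all the pairs $(X_i,V_i)$ and using Jensen's inequality gives
$$\mathbb E|\Xi|\ge\mathbb E\Big|\varepsilon\sum_i(I_i-\beta)\Big|.$$
The normalized binomial variable on the right converges in law to $\mathcal N(0,1)$, so its absolute mean does not tend to zero. ∎

### A.6 Proof of Lemma 4

**Step 1: The expansion.** Put $\theta=(k_0/k)^{\widehat\gamma}$. The definition of $\widehat Q$ can be rewritten as
$$\widehat Q=\widehat u_\beta+(\widehat u_\beta-\widehat u_\alpha)\frac{e^{\widehat\gamma\ell}-1}{1-\theta}.$$
This gives the identity
$$\frac{\widehat Q}{\widehat u_\beta\,e^{\widehat\gamma\ell}}-1=\big(1-e^{-\widehat\gamma\ell}\big)\,\frac{\theta-\widehat u_\alpha/\widehat u_\beta}{1-\theta}.\tag{A.10}$$
By Lemma 3, $\widehat\gamma/\gamma=1+O_p(\varepsilon)$. Since $(k_0/k)^\gamma\le\varepsilon$ eventually and $\varepsilon\log\varepsilon\to0$, we have $\theta\le\varepsilon^{\widehat\gamma/\gamma}=O_p(\varepsilon)$. By Lemma 2, both (A.10) and $\log(\widehat u_\beta/u_\beta)$ are then $O_p(\varepsilon)$. Hence
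$$\log\widehat Q=\log u_\beta+\widehat\gamma\ell+O_p(\varepsilon).$$
Subtracting $\log u_\tau=\log u_\beta+\gamma\ell+B_n$ proves the first claim.

**Step 2: The bias.** For a regular arm,
$$\sup_{t\ge n/k}|A(t)|=O(k^{-1/2}).$$
This is clear from Assumption 4 if $|A|$ is eventually monotone, and follows from (2) if $\rho<0$. Suppose instead that $k=k(n)$ is eventually nondecreasing. Given $t\ge n/k(n)$, let $m\ge n$ be the largest index with $m/k(m)\le t$. Then $t<(m+1)/k(m+1)\le2m/k(m)$. So (2) gives $|A(t)|\le Ck(m)^{-1/2}\le Ck(n)^{-1/2}$.

Now divide $[1/\beta,1/\tau]$ into $\lceil\ell\rceil$ intervals with endpoint ratio at most $e$, and apply (1) to each. We obtain
$$|B_n|=|R(1/\tau)-R(1/\beta)|\le C\lceil\ell\rceil k^{-1/2}=o(\ell\varepsilon).\qquad∎$$

### A.7 Proof of Theorem 2

(i) Write $q_j=q_j(1-\tau_n)$. Since $\ell\to\infty$ and $\ell\varepsilon\to0$, Lemmas 3 and 4 give
$$\widehat Q_j/q_j-1=\ell(\widehat\gamma_j-\gamma_j)+o_p(\ell\varepsilon)=o_p(1).$$
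Hence $q_j/\max\{\widehat Q_0,\widehat Q_1\}\xrightarrow{p}\omega_j$, and
$$\widehat\phi_n(\widehat\Delta-\Delta)=\sqrt{k_0}\,\big[\omega_1(\widehat\gamma_1-\gamma_1)-\omega_0(\widehat\gamma_0-\gamma_0)\big]+o_p(1).\tag{A.11}$$
Substitute $\widehat\gamma_j=\widetilde\gamma_j+A_{n,j}$ and use the first expansion in Lemma 3. The expression in (i) becomes
$$\varepsilon\sum_i(\xi_i-\mathbb E\xi)+o_p(1),\qquad\xi=\omega_1\gamma_1w_1T_1-\omega_0\gamma_0w_0T_0.$$
Since $w_0w_1=0$ and $\mathbb E(w_jT_j)=\beta$,
$$\frac{\operatorname{Var}\xi}{\beta}=\sum_{j=0}^1\omega_j^2\gamma_j^2\,\frac{\mathbb E(w_jT_j-\beta)^2}{\beta}+O(\beta)\to\sigma^2.$$
By (A.1), $n\varepsilon^4\,\mathbb E\xi^4=O(1/k_0)\to0$. Lyapunov's central limit theorem proves (i).

(ii) For regular arms this follows from (i) and Slutsky's theorem. If an arm is not regular, Theorem 1 still applies and shows that the hypothesis of (ii) fails, so no case remains. ∎

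### A.8 Proof of Corollary 1

Put $g_j=T_j-I_j+\beta$. Then $\mathbb E[\mathbb E(g_j\mid X)^2]=o(\beta)$, so the sum involving $\psi_n$ in Lemma 1 is $o_p(\sqrt{k_0})$. By (A.11) and the second expansion in Lemma 3,
$$\widehat\phi_n(\widehat\Delta-\Delta)=\varepsilon\sum_i(\xi_i'-\mathbb E\xi')+o_p(1),\qquad\xi'=\omega_1\gamma_1w_1g_1-\omega_0\gamma_0w_0g_0.$$
As before, $\operatorname{Var}(\xi')/\beta=\sigma_{*,n}^2+o(1)$ and $\mathbb E\xi'^4=O(\beta)$. By (A.1), $\mathbb E(T_j-I_j)^2=\beta$. Since $\mathbb E(w_j^2\mid X,Y(j))\ge1$ and $\max_j\omega_j=1$, the sequence $\sigma_{*,n}$ is bounded away from zero. Lyapunov's theorem gives the limit.

If $\pi$ is constant and $p_j=\mathbb P(D=j)$, then $\mathbb E[w_j^2(T_j-I_j)^2]/\beta=1/p_j$, whereas $a_j^2=2/p_j$. ∎

## Appendix B Extrapolation Bias for an Irregular Arm

We show that regularity cannot be dropped from Theorem 2(i). Let $f$ be smooth and positive on $[0,\infty)$, with $f(v)=v^{-2-\sin\sqrt v}$ for $v\ge1$. Set
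$$U(t)=t\exp\int_0^{\log t}f(v)\,dv.$$
Since $(\log f)'(v)=O(v^{-1/2}\log v)$, Definition 1 holds with $\gamma=1$, $\rho=0$ and $A(t)=f(\log t)$. The corresponding density is eventually decreasing.

Let $Y(0)$ have tail quantile function $U$ and be independent of $(X,D)$. Put $Y(1)=2Y(0)$, and take $X$, $\pi$ and $h_n$ as in the example after Corollary 1. With $z=\log n$, choose
$$k=f(z)^{-2},\qquad k_0=k^{1/2},\qquad\ell=k_0^{1/3},\qquad\tau_n=\beta_ne^{-\ell}.$$
Then $z^2\le k\le z^6$ and $\sqrt k\,A(n/k)=f(z-\log k)/f(z)\to1$. Assumptions 1–5 hold.

Consider a subsequence along which $\sin\sqrt z\to1$. There $\ell=z^{1-o(1)}\le z$ and $\varepsilon=z^{-3/2+o(1)}$. The bias $B_n$, common to both arms, is the integral of $f$ over an interval of length $\ell$ inside $[z/2,2z]$. Since $\ell/\sqrt z\to\infty$, we have $\sin\sqrt v\le-3/4$ on a proportion of this interval that is bounded away from zero. On that part, $f(v)\ge(2z)^{-5/4}$. Hence
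$$B_n/(\ell\varepsilon)\ge z^{1/4-o(1)}\to\infty.$$
By Lemmas 3 and 4, $\widehat Q_j=q_j(1-\tau_n)\,e^{-B_n}(1+O_p(\ell\varepsilon))$. Along the subsequence, therefore,
$$\widehat\phi_n(\widehat\Delta-\Delta)=(1+o_p(1))\,\frac{1-e^{B_n}}{2\ell\varepsilon}+O_p(1)\xrightarrow{p}-\infty.$$
Since $\sqrt{k_0}\,A_{n,j}=O_p(1)$, the conclusion of Theorem 2(i) fails. The example also shows that the bound on the deterministic Term III in the proof of [12, Lemma 2] can fail when $\rho_j=0$.
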